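\documentclass[a4paper, 10pt]{amsart}

\usepackage{amsmath, amsfonts, amssymb, mathtools, enumitem}
\usepackage[square, authoryear]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{prob}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Nz}{\mathbb{N}_{0}}
\newcommand{\Let}{\coloneqq}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
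\newcommand{\GG}{\mathfrak G}
\newcommand{\HH}{\mathfrak H}
\newcommand{\Dict}{\mathcal D}
\newcommand{\Pred}{\mathcal P}
\newcommand{\transp}{^{\mathsf T}}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\ip}[2]{\langle{#1},{#2}\rangle}
\newcommand{\secref}[1]{\S\ref{#1}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\AssumptionEnd}{\hspace{\stretch{1}}{$\diamondsuit$}}
\newcommand{\ExampleEnd}{\hspace{\stretch{1}}{$\triangle$}}
\newcommand{\RemarkEnd}{\hspace{\stretch{1}}{$\triangleleft$}}

\allowdisplaybreaks

\title[Bounded control over stationary channels]{Bounded control over stationary multiplicative channels: a predictability criterion and sharp moment thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a perfectly observed linear system of spectral radius one whose bounded inputs are multiplied by an unobserved stationary random gain. The process noise is independent, centered and nondegenerate, and both noise and gain have an exponential moment. We prove that the state can be kept bounded in probability if and only if the marginal modes are almost surely reachable when the gain is replaced by its one-step prediction. The mean of the gain may be zero. One randomized policy, which has arbitrarily small control authority and does not know the channel law, succeeds whenever this condition holds. The same policy attains sharp moment thresholds. Let $n$ be the size of the largest Jordan block on the unit circle. Under the reachability condition, strong mixing at rate $s^{-\beta}$ guarantees mean-square boundedness exactly when $\beta>2n-1$. For a stabilizable plant with a common centered Gaussian gain, all moments are bounded unless the spectrum of the gain is white apart from a finite number $k$ of lines. In that case mean-square boundedness requires $k>4n-2$, and for nonresonant plants this is also sufficient.
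\end{abstract}

\maketitle

\section{Introduction}

A command sent to an actuator over a network may be dropped, attenuated, or reversed in sign by fading. The customary model for these effects multiplies each component of the command by a random gain \citep{Elia, Schenato}. For unconstrained inputs and independent and identically distributed (i.i.d.) gains of known law, the limits that such a channel imposes have been studied in depth. For scalar plants they are given by the control capacity of \citep{RanadeSahai}.

Hard bounds on the inputs change the question. A noiseless linear system can be globally stabilized by bounded feedback exactly when it is stabilizable and has spectral radius at most one \citep{YSS}. For Lyapunov stable systems with unbounded process noise, \citep{Ramponi} obtained mean-square boundedness with a sufficiently large control authority, and this requirement was later removed for centered noise \citep{CRHL, Ganguly}. Multiplicative control channels were brought into this setting in \citep{CAHLS}, which is our starting point. There the gain is i.i.d., its mean is known and has nonzero entries, and either its noise-to-signal ratio is small or it is a Bernoulli variable acting on buffered bursts of controls. For Bernoulli dropouts, \citep{Hokayem} treated output feedback, and \citep{Mishra} allowed any positive control authority.

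These results rely on the mean of the channel to fix the direction in which the control acts. A fading gain, however, has memory, need not be reported to the controller, and may have mean zero. Unknown control directions are a classical subject of adaptive control \citep{Nussbaum, Astrom}, as are parameters that follow a hidden Markov chain \citep{XueGuo}. With bounded inputs and unbounded noise, \citep{Siriya1, Siriya2} handle unknown parameters that are constant in time. We know of no earlier description of the channels with memory through which bounded control is possible.

This article gives such a description under the following specification:
\begin{itemize}[label=$\circ$, leftmargin=*]
\item the state is observed exactly, and the dynamics matrix has spectral radius one, with Jordan blocks of any size;
\item the process noise is independent, centered and nondegenerate, with a uniform exponential moment;
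\item the gain is any stationary process with an exponential moment that is independent of the process noise.
\end{itemize}
The deciding quantity is the conditional mean of the gain given its past. The state can be kept bounded in probability if and only if the marginal modes are almost surely reachable through this predicted gain (Theorem \ref{t:main}). Necessity holds even for controllers that know the law and the past of the channel. Sufficiency is achieved by one randomized policy that knows neither. We then find the moments that can be bounded in two classes of channels: strongly mixing ones, in the worst case for a given polynomial mixing rate (Theorem \ref{t:mixing}), and centered scalar Gaussian ones, under a nonresonance condition on the plant in the exceptional case of a white spectrum with finitely many lines (Theorem \ref{t:gauss}). The same policy attains the threshold in both.

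The policy adapts two known devices. Its forecasts are obtained by defensive forecasting \citep{Vovk}, which descends from the calibration theorem of \citep{FosterVohra}. Its state-dependent horizons are in the spirit of the random-time drift and zooming arguments of \citep{YukselMeyn, Kostina}. We combine them with a pilot signal that yields unbiased closed-loop estimates of every monomial in the gain. Stability then reduces to a property of the channel path alone.

\subsection*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $\norm{\cdot}_\infty$ for the maximum norm, $\odot$ for the entrywise product, $\mathbf 1_m$ for the vector of $m$ ones, and $\T$ for the unit circle. For real $z$ and $h>0$ let $\sat_h(z)\Let\max\{-h,\min\{z,h\}\}$ and $z_+\Let\max\{z,0\}$. For $\kappa\in\Nz^m$ and $\nu\in\R^m$ let $\abs\kappa\Let\sum_i\kappa_i$, $\kappa!\Let\prod_i\kappa_i!$ and $\nu^\kappa\Let\prod_i\nu_i^{\kappa_i}$. Time intervals consist of integers. The letters $c$ and $C$ denote positive constants that may change from line to line.

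The problem is posed in \secref{s:problem} and the results are stated in \secref{s:main}. The construction of the policy and all proofs are in \secref{s:proofs}.

\section{Problem Setup}
\label{s:problem}

We study the system
\begin{equation}
\label{e:sys}
x_{t+1}=Ax_t+B(\nu_t\odot u_t)+w_t,\qquad \norm{u_t}\le U_{\max},\qquad t\in\Nz,
\end{equation}
with state $x_t\in\R^d$, deterministic initial condition $x_0$, control $u_t\in\R^m$, channel gain $\nu_t=(\nu_{t,1},\dots,\nu_{t,m})$ and process noise $w_t$. The number $U_{\max}\in(0,\infty)$ is the \emph{control authority}. The columns of $B$ are $b_1,\dots,b_m$.

A policy may use private random numbers, independent of the gain and the noise. It is \emph{blind} if $u_t$ is a function of these numbers and of $x_0,\dots,x_t$. It is \emph{informed} if $u_t$ is measurable with respect to the $\sigma$-algebra $\GG_t$ generated by these numbers, $(\nu_s)_{s<t}$ and $(w_s)_{0\le s<t}$. Every blind policy is informed. The state is \emph{bounded in probability} if $\sup_t\PP(\norm{x_t}>M)\to0$ as $M\to\infty$. Its \emph{$r$-th moment is bounded} if $\sup_t\EE[\norm{x_t}^r]<\infty$, and the case $r=2$ is mean-square boundedness.

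\begin{prob}
Determine the channels for which some policy keeps the state of \eqref{e:sys} bounded in probability, and the moments that can then be bounded. Decide whether the answer depends on the control authority, or on what the controller knows about the channel.
\end{prob}

The following hypotheses are in force throughout.

\begin{assumption}
\label{a:basic}
\mbox{}
\begin{enumerate}[label={(\roman*)}, leftmargin=*, widest=iii]
\item The spectral radius of $A$ is $1$, and no column of $B$ is zero.
\item The vectors $(w_t)_{t\in\Nz}$ are independent and centered. For some $c_w>0$ we have $\EE[w_tw_t\transp]\succeq c_wI$ for all $t$, and $\sup_t\EE[\exp(c_w\norm{w_t})]<\infty$.
\item The process $(\nu_t)_{t\in\Z}$ is strictly stationary and independent of $(w_t)$, and $\EE[\exp(c_\nu\norm{\nu_0})]<\infty$ for some $c_\nu>0$.\AssumptionEnd
\end{enumerate}
\end{assumption}

We do not assume that the channel is ergodic. Zero columns of $B$ correspond to inputs that are not connected to the plant, and the other values of the spectral radius are easily dealt with. If it is less than $1$, zero control bounds all moments. If $\xi A=\lambda\xi$ for a nonzero row vector $\xi$ and $\abs\lambda>1$, then $\EE[\sup_t\abs{\lambda^{-t}\xi x_t-\xi x_0}]$ is bounded independently of $x_0$ and the policy. Hence the state diverges with positive probability once $\abs{\xi x_0}$ is large.

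After a change of coordinates, $A$ is block diagonal with a Schur stable block $A_1$ and a block $A_2\in\R^{d_2\times d_2}$ whose eigenvalues lie on $\T$. We split $x_t$, $w_t$ and $b_i$ accordingly, using superscripts $(1)$ and $(2)$, and let $B_2$ have columns $b_i^{(2)}$. All moments of $x_t^{(1)}$ are bounded under every policy, by Minkowski's inequality, so only $x_t^{(2)}$ matters. \emph{Throughout, $n$ is the size of the largest complex Jordan block of $A_2$.}

A Jordan block with eigenvalue $\lambda\in\T$ is similar to $\lambda(I+N_0)$, where $N_0$ is a shift. We may therefore choose real coordinates in which
\begin{equation}
\label{e:Jordan}
A_2=S(I+N),\qquad SN=NS,\qquad \R^{d_2}=E_0\oplus\dots\oplus E_{n-1}.
\end{equation}
Here the sum is orthogonal, $S$ is orthogonal and preserves each $E_a$, $\norm N\le1$, and $NE_a=E_{a+1}$ with $E_n\Let\{0\}$. Let $\Pi_a$ be the orthogonal projection onto $E_a$. Then $\Pi_0N=0$ and $\Pi_0A_2=S\Pi_0$.

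\section{Main Results}
\label{s:main}

Define the \emph{predicted gain} by
\[
\hat\nu_t\Let\EE[\nu_t\mid\nu_{t-1},\nu_{t-2},\dots].
\]
In \secref{s:proofs} we construct a blind policy $\pi^\star$ that depends only on $A$, $B$ and $U_{\max}$. It is the same in all three theorems below.

\begin{theorem}
\label{t:main}
Consider the system \eqref{e:sys} under Assumption \ref{a:basic}. The following are equivalent.
\begin{enumerate}[label={\rm(\alph*)}, leftmargin=*]
\item For some $U_{\max}$ and some $x_0$, an informed policy keeps the state bounded in probability.
\item Almost surely,
\begin{equation}
\label{e:crit}
\Span\bigl\{\hat\nu_{t,i}\,A_2^{-t}b_i^{(2)}\;\big|\;t\in\Nz,\ 1\le i\le m\bigr\}=\R^{d_2}.
\end{equation}
\item For every $U_{\max}$ and every $x_0$, the policy $\pi^\star$ keeps the state bounded in probability.
\end{enumerate}
\end{theorem}

Moment bounds need quantitative information about the channel. Let $\alpha(s)$ be the supremum of $\abs{\PP(E\cap E')-\PP(E)\PP(E')}$ over $E\in\sigma(\nu_t;t\le0)$ and $E'\in\sigma(\nu_t;t\ge s)$.

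\begin{assumption}
\label{a:mixing}
Assumption \ref{a:basic} holds, and $\alpha(s)\le Cs^{-\beta}$ for some $\beta>0$ and all $s\ge1$.\AssumptionEnd
\end{assumption}

Let $\Pred\Let\{i\mid\PP(\hat\nu_{0,i}\ne0)>0\}$. These are the inputs whose gains are not martingale differences with respect to the past of the channel. Let $B_\Pred$ consist of the columns $b_i$ with $i\in\Pred$.

\begin{theorem}
\label{t:mixing}
Consider the system \eqref{e:sys}, and let $r>0$.
\begin{enumerate}[label={\rm(\alph*)}, leftmargin=*]
\item Under Assumption \ref{a:mixing}, condition \eqref{e:crit} holds almost surely if and only if $(A,B_\Pred)$ is stabilizable. In that case, for every $U_{\max}$ and $x_0$, the policy $\pi^\star$ bounds the $r$-th moment whenever $r(2n-1)<2\beta$.
\item For every $\beta>0$ there is an erasure channel $\nu_t\in\{0,\mathbf 1_m\}$ with $\alpha(s)\le Cs^{-\beta}$ and $\Pred=\{1,\dots,m\}$ that has the following property. Under Assumption \ref{a:basic}, if $r(2n-1)\ge2\beta$, then no informed policy bounds the $r$-th moment, whatever $U_{\max}$ and $x_0$ are.
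\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $\alpha(s)$ decays faster than every power. This is so for i.i.d.\ gains and for functions of an irreducible aperiodic finite Markov chain. Theorems \ref{t:main} and \ref{t:mixing} then give a dichotomy. If $(A,B_\Pred)$ is stabilizable, $\pi^\star$ bounds all moments. If it is not, no policy achieves even boundedness in probability. For i.i.d.\ gains $\Pred$ is the set of inputs with nonzero mean, and neither the noise-to-signal ratio nor the control authority plays a role.\RemarkEnd
\end{remark}

The standard model of Rayleigh fading is a centered Gaussian process with a prescribed spectrum. Such a process need not be strongly mixing, so it requires a separate argument.

\begin{assumption}
\label{a:gauss}
Assumption \ref{a:basic} holds, $(A,B)$ is stabilizable, and $\nu_t=\gamma_t\mathbf 1_m$. Here $(\gamma_t)$ is a real centered stationary Gaussian process with spectral measure $F$, so that $\EE[\gamma_0\gamma_t]=\int_\T\omega^t\,F(d\omega)$.\AssumptionEnd
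\end{assumption}

We define the \emph{diversity} $k\in\Nz\cup\{\infty\}$ of this channel as follows. If the atomless part of $F$ is a multiple of arc length, possibly zero, then $k$ is the number of atoms of $F$. Otherwise $k=\infty$. We call $A$ \emph{nonresonant} if no ratio of two distinct eigenvalues of $A_2$ is a root of unity. This excludes the eigenvalue cycles known from intermittent filtering \citep{ParkSahai}.

\begin{theorem}
\label{t:gauss}
Consider the system \eqref{e:sys} under Assumption \ref{a:gauss}, with any $U_{\max}$ and $x_0$, and let $r>0$.
\begin{enumerate}[label={\rm(\alph*)}, leftmargin=*]
\item If $r(2n-1)\ge k$, then no informed policy bounds the $r$-th moment.
\item If $r(2n-1)<k<\infty$ and $A$ is nonresonant, then $\pi^\star$ bounds the $r$-th moment.
\item If $k=\infty$, then $\pi^\star$ bounds all moments.
\end{enumerate}
\end{theorem}

\begin{example}
Let $(A,B)$ be a controllable chain of $n$ integrators with one input.
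\begin{itemize}[label=$\circ$, leftmargin=*]
\item Let $\nu_t\in\{-1,1\}$ be the stationary Markov chain that changes sign with probability $\epsilon\in(0,1)$. Its mean is zero and $\hat\nu_t=(1-2\epsilon)\nu_{t-1}$. All moments can be bounded if $\epsilon\ne1/2$. If $\epsilon=1/2$, not even boundedness in probability can be achieved.
\item Let $\nu_t=\epsilon_t+\epsilon_{t-1}\epsilon_{t-2}$, where the $\epsilon_t$ are independent fair signs. This gain is centered and uncorrelated. Since $\EE[\nu_t\nu_{t-1}\nu_{t-2}]=1$, it is not a martingale difference, and all moments can be bounded.
\item Let $\nu_t$ be Gaussian white noise plus $M$ independent stationary Gaussian sinusoids with distinct frequencies in $(0,\pi)$. Then $k=2M$, and mean-square boundedness is achievable if and only if $M\ge2n$.
\end{itemize}
For a plant with rotating modes, a nonzero mean need not suffice. Let $A$ be the planar rotation by $\pi/2$, let $m=1$, and let $\nu_t$ alternate between $0$ and $1$ with a uniformly random phase. The plant is controllable and the mean gain is $1/2$, but the span in \eqref{e:crit} is a line.\ExampleEnd
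\end{example}

\begin{remark}
Our hypotheses on the process noise are stronger than the fourth moment bound of \citep{CAHLS}. Also, unlike the policies constructed there, $\pi^\star$ is randomized and has no fixed bound on its memory. Its constants are very large. It establishes what is achievable and is not proposed as a practical design.\RemarkEnd
\end{remark}

\section{Proofs of Theorems \ref{t:main}, \ref{t:mixing} and \ref{t:gauss}}
\label{s:proofs}

Besides the ergodic theorems and the inequalities of Azuma, Bernstein and Burkholder, we use the following known facts.
\begin{enumerate}[label=(F\arabic*), leftmargin=*]
\item\label{f:poly} Polynomials are dense in $L^2$ of a probability measure on a Euclidean space that has an exponential moment \citep{DunklXu}.
\item\label{f:dav} If $X$ and $Y$ generate $\sigma$-algebras with strong mixing coefficient $\alpha$, then $\abs{\cov(X,Y)}\le C\alpha^{1/2}(\EE[X^4]\,\EE[Y^4])^{1/4}$ \citep{Doukhan}.
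\item\label{f:sml} (Skolem--Mahler--Lech.) The zeros in $\Nz$ of a finite sum $t\mapsto\sum_\lambda a_\lambda\lambda^t$ form the union of a finite set and finitely many infinite arithmetic progressions \citep{Everest}.
\item\label{f:wiener} (Wiener.) The moduli of the Fourier coefficients of a finite atomless measure on $\T$ tend to zero in Ces\`aro mean \citep{Katznelson}.
\item\label{f:hyp} A polynomial $Z$ of degree at most two in a Gaussian vector satisfies $\EE[\abs{Z-\EE Z}^{2K}]\le C_K\var(Z)^K$, with $C_K$ depending only on $K$ \citep{Janson}.
\item\label{f:pz} If $\EE Z=0$, $\EE[\abs Z^2]\ge c$ and $\EE[\abs Z^4]\le C$, then $\PP(\abs{z+Z}\ge c')\ge c'$ for every constant $z$, with $c'>0$ depending only on $c$ and $C$. This is the Paley--Zygmund inequality for $\abs{z+Z}^2$.
\end{enumerate}

\subsection*{The policy}
The policy chooses a horizon according to the size of the state, and plans a path to the origin over that horizon. It tracks the $E_0$-component of the plan with the help of forecasts of the gain. The forecasts come from the following version of defensive forecasting.

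\begin{lemma}
\label{l:forecast}
Suppose that in each of at most $L$ rounds a continuous map $\psi_t:[-h-1,h+1]\to[-h,h]^M$ is announced, a point $\tau_t$ in its domain is chosen, and then a number $z_t\in[-h,h]$ is revealed. Put $f_t\Let\tau_t-\sat_1(\tau_t)$. There is a measurable rule for choosing $\tau_t$ such that, for every interval $W$ of rounds,
\[
\Bigl\|\sum_{t\in W}(z_t-f_t)\psi_t(\tau_t)\Bigr\|_\infty\le4h^2\sqrt L\,\log(6M).
\]
\end{lemma}

\begin{proof}
Let $X_t\Let(2h^2\sqrt L)^{-1}\sum_{s<t}(z_s-f_s)\psi_s(\tau_s)$, and put
\[
\Phi_t\Let\sum_{a=1}^M\cosh X_{t,a},\qquad H_t(\tau)\Let\sum_{a=1}^M\psi_{t,a}(\tau)\sinh X_{t,a}.
\]
If $H_t$ has a zero, let $\tau_t$ be the smallest one. Otherwise $H_t$ has constant sign, and we let $\tau_t=\pm(h+1)$ with that sign, so that $f_t=\pm h$. In either case $(z_t-f_t)H_t(\tau_t)\le0$.

Each coordinate of $X_t$ moves by at most $L^{-1/2}$ per round, and $\cosh(x+b)\le(1+b^2)\cosh x+b\sinh x$ for $\abs b\le1$. Hence $\Phi_{t+1}\le(1+1/L)\Phi_t$. It follows that $\Phi_t\le3M$ and $\norm{X_t}_\infty\le\log(6M)$ throughout. Taking differences gives the claim.
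\end{proof}

\emph{Scales.} For each integer $j\ge j_0$ put
\[
L\Let2^j,\qquad h\Let2^{\lceil\sqrt j\rceil},\qquad \ell\Let L/h^4,\qquad R=R_j\Let h^8\sqrt L,\qquad q\Let\lceil\log j\rceil.
\]
Thus $\ell=L^{1-o(1)}$ and $R=L^{1/2+o(1)}$ as $j\to\infty$, and $\sqrt2\le R_{j+1}/R_j\le2^9$. The integer $j_0$ depends only on $A$, $B$ and $U_{\max}$. It is taken large enough for the inequalities in the construction and in Lemma \ref{l:epoch}. Constants never depend on $j$. Define
\[
\norm y_j^2\Let\sum_{a=0}^{n-1}L^{-2a}\norm{\Pi_ay}^2,\qquad \lev(x)\Let\min\bigl\{j\ge j_0\;\big|\;\norm{x^{(2)}}_j\le R_j\bigr\}.
\]
We call $\lev(x)$ the \emph{level} of $x$. Note that $\norm y_{j+1}\le\norm y_j\le2^n\norm y_{j+1}$. In the coordinates $(L^{-a}\Pi_ay)_a$ the matrix $I+N$ becomes $I+N/L$, so
\begin{equation}
\label{e:growth}
\norm{(I+N)^sy}_j\le3\norm y_j\qquad\text{for }0\le s\le L.
\end{equation}
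The rotated state $y_t\Let S^{-t}x_t^{(2)}$ has the same norms as $x_t^{(2)}$, and it obeys
\begin{equation}
\label{e:rot}
y_{t+1}=(I+N)y_t+g_t,\qquad g_t\Let S^{-t-1}\bigl(B_2(\nu_t\odot u_t)+w_t^{(2)}\bigr).
\end{equation}

\emph{Pilots.} Fix $\rho>0$ such that $2\rho\sqrt m\le U_{\max}$ and $\rho\norm{b_i}\le1$ for all $i$. The control is
\begin{equation}
\label{e:policy}
u_t=\rho(v_t+\bar u_t),
\end{equation}
where the \emph{pilots} $v_t$ are i.i.d.\ uniform on $[-1,1]^m$, and $\bar u_t\in[-1,1]^m$ is a function of $x_0,\dots,x_t$ and $v_0,\dots,v_{t-1}$ given below. Clearly $\norm{u_t}\le U_{\max}$. Let $\HH_t$ be generated by the whole sequences $\nu$ and $w$ and by $v_0,\dots,v_{t-1}$. Then $x_t$ and $\bar u_t$ are $\HH_t$-measurable.

Fix $\xi_0\in\R^d$ with $\ip{\xi_0}{b_i}\ne0$ for all $i$. Let $P_a$ be the Legendre polynomial of degree $a$. It is bounded by $1$ on $[-1,1]$ and orthogonal there to all polynomials of lower degree, and
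\[
\varpi_a\Let\frac12\int_{-1}^1v^aP_a(v)\,dv=\frac{2^a(a!)^2}{(2a+1)!}\ge6^{-a}.
\]
For $\kappa\in\Nz^m$ the controller can compute, at time $t+1$,
\[
z_t^{[\kappa]}\Let\frac{\kappa!}{\abs\kappa!}\,\ip{\xi_0}{x_{t+1}-Ax_t}^{\abs\kappa}\prod_{i=1}^m\frac{P_{\kappa_i}(v_{t,i})}{\varpi_{\kappa_i}\,(\rho\ip{\xi_0}{b_i})^{\kappa_i}}.
\]
These numbers satisfy
\begin{equation}
\label{e:unbiased}
\EE\bigl[z_t^{[\kappa]}\,\big|\,\HH_t\bigr]=\nu_t^\kappa,\qquad \abs{z_t^{[\kappa]}}\le\bigl(C(\norm{\nu_t}+\norm{w_t})\bigr)^{\abs\kappa}.
\end{equation}
To see the identity, note that $\ip{\xi_0}{x_{t+1}-Ax_t}$ equals $\sum_i\rho\ip{\xi_0}{b_i}\nu_{t,i}v_{t,i}$ plus an $\HH_t$-measurable term. Its $\abs\kappa$-th power has degree at most $\abs\kappa$ in $v_t$. The only monomial of such degree that is not orthogonal to $\prod_iP_{\kappa_i}(v_{t,i})$ is $v_t^\kappa$, and its coefficient gives the identity.

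\emph{Features.} The dictionary $\Dict_j$ consists of the following sequences $\phi=(\phi_t)_{t\in\Z}$:
\begin{itemize}[label=$\circ$, leftmargin=*]
\item the \emph{monomials} $\phi_t=\prod_{s=1}^q\nu_{t-s}^{\kappa(s)}$, where $\kappa(s)\in\Nz^m$ and $\sum_s\abs{\kappa(s)}\le q$;
\item the \emph{tones} $\phi_t=\omega^t$, where $\omega^{L^2}=1$.
\end{itemize}
It has at most $(mq+1)^q+L^2\le2L^2$ elements. For $t\in\Z$ and a unit vector $p\in E_0$, put
\[
c_{t,i}\Let\rho\,\Pi_0S^{-t-1}b_i^{(2)}=\rho\,\Pi_0A_2^{-t-1}b_i^{(2)},\qquad \chi_{t,i}(p)\Let\bigl(\ip p{c_{t,i}}^2-h^{-2}\bigr)_+.
\]
Then $\norm{c_{t,i}}\le1$ and $0\le\chi_{t,i}(p)\le1$. The weight $\chi_{t,i}(p)$ is positive when input $i$ has an appreciable effect in the direction $p$ at time $t$.

\emph{Epochs.} Time is divided into consecutive epochs, the first starting at $0$. An epoch that starts at time $s$ has level $j=\lev(x_s)$ and length $L=2^j$. At its start, the controller computes the inputs $\delta_t\in E_0$ that minimize $\sum_t\norm{\delta_t}^2$ subject to
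\[
\bar y_s=y_s,\qquad\bar y_{t+1}=(I+N)\bar y_t+\delta_t,\qquad\bar y_{s+L}=0.
\]
In the coordinates $(L^{-a}\Pi_ay)_a$, the reachability Gramian of this problem, divided by $L$, converges to $\int_0^1\exp(\tau N)\Pi_0\exp(\tau N\transp)\,d\tau$. This matrix is positive definite because the spaces $N^aE_0$ span $\R^{d_2}$. The least-squares formula and \eqref{e:growth} therefore give
\begin{equation}
\label{e:plan}
\norm{\delta_t}\le CR/L,\qquad\norm{\bar y_t}_j\le CR.
\end{equation}
The \emph{tracking error} is $e_t\Let\Pi_0(y_t-\bar y_t)$.

\emph{Frames.} The epoch is cut into $h^4$ frames of length $\ell$. In a frame that starts at time $t_0$, let $p\Let-e_{t_0}/\norm{e_{t_0}}$, or a fixed unit vector of $E_0$ if $e_{t_0}=0$. For a tone put $\tilde\phi_t\Let\phi_t$. For a monomial put $\tilde\phi_t\Let0$ if $t<t_0+q$, and $\tilde\phi_t\Let\sat_h\bigl(\prod_{s=1}^qz_{t-s}^{[\kappa(s)]}\bigr)$ otherwise. Let $z_{t,i}\Let\sat_h(z_t^{[\kappa]})$, where $\kappa$ is the $i$-th unit vector.

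For each input $i$ the controller runs, during the frame, a fresh copy of the rule of Lemma \ref{l:forecast} with outcomes $z_{t,i}$. This produces points $\tau_{t,i}$ and forecasts $f_{t,i}$. The maps announced to the rule are defined as follows. Let
\[
\sigma_{t,i}\Let
\begin{cases}
\sgn\ip p{c_{t,i}}&\text{if }\chi_{t,i}(p)>0\text{ and }\sum_{t_0\le t'<t}\abs{\sigma_{t',i}f_{t',i}}<h^6\sqrt L,\\
0&\text{otherwise.}
\end{cases}
\]
The entries of $\psi_{t,i}(\tau)$ are the coordinates of $\sigma_{t,i}\sat_1(\tau)c_{t,i}$, together with the real and imaginary parts of $\chi_{t,i}(p)\tilde\phi_t$ for all $\phi\in\Dict_j$. Finally,
\begin{equation}
\label{e:action}
\bar u_{t,i}\Let\sigma_{t,i}\sat_1(\tau_{t,i}).
\end{equation}
Equations \eqref{e:policy} and \eqref{e:action} define $\pi^\star$. Observe that $f_{t,i}\bar u_{t,i}=\sigma_{t,i}\abs{f_{t,i}}$.

\subsection*{The closed loop}
Call an epoch of level $j$ \emph{regular} if the following two conditions hold.
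\begin{enumerate}[label=(R\arabic*), leftmargin=*]
\item\label{r:1} We have $\norm{\nu_t},\norm{w_t}\le j^2$ during the epoch, and $\norm{\nu_t}\le j^2$ at the $q$ preceding times.
\item\label{r:2} For every interval $W$ contained in a frame, every $i$ and every $\phi\in\Dict_j$, all coordinates of the following sums have modulus at most $h^3\sqrt L$:
\begin{align*}
&\sum_{t\in W}\Pi_0S^{-t-1}w_t^{(2)},&&\sum_{t\in W}\nu_{t,i}v_{t,i}c_{t,i},\\
&\sum_{t\in W}(z_{t,i}-\nu_{t,i})\psi_{t,i}(\tau_{t,i}),&&\sum_{t\in W}\chi_{t,i}(p)\nu_{t,i}(\tilde\phi_t-\phi_t).
\end{align*}
\end{enumerate}

\begin{lemma}
\label{l:regular}
For every $s$ and $j$, the probability that an irregular epoch of level $j$ starts at time $s$ is at most $C\exp(-cj^2)$.
\end{lemma}

\begin{proof}
By the exponential moments, \ref{r:1} fails on $[s,s+L)$ with probability at most $CL\exp(-cj^2)$. The number of sums in \ref{r:2} is polynomial in $L$. It therefore suffices to show that each violates its bound with probability at most $C\exp(-ch)$. For the first sum this is Bernstein's inequality.

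For the others we work on the event that an epoch of level $j$ starts at $s$ and satisfies \ref{r:1}. This event belongs to $\HH_s$. Since $2j^2(Cj^2)^q\le h$ for $j\ge j_0$, the saturations in $z_{t,i}$ and $\tilde\phi_t$ are inactive on it. By \eqref{e:unbiased}, the second and third sums are then martingales for $(\HH_t)$ with increments at most $2h^2$, and Azuma's inequality applies.

The fourth sum vanishes for tones. For a monomial, the terms with $t<t_0+q$ contribute at most $qh^2$. For the remaining terms we use
\[
\tilde\phi_t-\phi_t=\sum_{a=1}^q\Bigl(\prod_{a'>a}z_{t-a'}^{[\kappa(a')]}\Bigr)\Bigl(z_{t-a}^{[\kappa(a)]}-\nu_{t-a}^{\kappa(a)}\Bigr)\Bigl(\prod_{a'<a}\nu_{t-a'}^{\kappa(a')}\Bigr).
\]
Multiply the $a$-th summand by $\chi_{t,i}(p)\nu_{t,i}$, which is $\HH_{t_0}$-measurable. The result is bounded by $h$, is $\HH_{t-a+1}$-measurable, and has mean zero given $\HH_{t-a}$. So the remaining terms form a sum of $q$ martingales, and Azuma's inequality applies to each.
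\end{proof}

We now isolate the property of the channel on which the policy relies. A \emph{$j$-window} is an interval of $\ell$ integers. A $j$-window $W$ is \emph{usable} if for every unit vector $p\in E_0$ there are an input $i$, a feature $\phi\in\Dict_j$ and an interval $W'\subseteq W$ such that
\begin{equation}
\label{e:usable}
\Bigl|\sum_{t\in W'}\chi_{t,i}(p)\,\phi_t\,\nu_{t,i}\Bigr|\ge R.
\end{equation}
Usability depends only on the path of $\nu$. It also commutes with time shifts, since a shift rotates all the vectors $c_{t,i}$ by one orthogonal map and multiplies each tone by a constant of modulus one.

\begin{lemma}
\label{l:epoch}
There are $\varepsilon_0>0$ and an integer $K_0\ge1$, depending only on $A$, $B$ and $U_{\max}$, such that every regular epoch $[s,s+L)$ of level $j$ has these properties:
\begin{enumerate}[label={\rm(\alph*)}, leftmargin=*]
\item $\lev(x_t)\le j+K_0$ for $s\le t\le s+L$;
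\item if $j>j_0$ and at most a fraction $\varepsilon_0$ of the frames are unusable, then $\lev(x_{s+L})<j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a frame that starts at $t_0$. By Lemma \ref{l:forecast} and \ref{r:2}, for every interval $W'$ in the frame and every $i$,
\begin{equation}
\label{e:calib}
\Bigl\|\sum_{t\in W'}(\nu_{t,i}-f_{t,i})\psi_{t,i}(\tau_{t,i})\Bigr\|_\infty\le2h^3\sqrt L.
\end{equation}
By \eqref{e:rot}, the tracking error satisfies
\[
e_{t+1}-e_t=\sum_i\nu_{t,i}(v_{t,i}+\bar u_{t,i})c_{t,i}+\Pi_0S^{-t-1}w_t^{(2)}-\delta_t.
\]
We sum this, and use \eqref{e:calib} to replace $\nu_{t,i}\bar u_{t,i}$ by $f_{t,i}\bar u_{t,i}=\sigma_{t,i}\abs{f_{t,i}}$. With \ref{r:2}, \eqref{e:plan} and $\ell R/L=h^4\sqrt L$, we get, for $t_0\le t\le t_0+\ell$,
\begin{equation}
\label{e:disp}
\norm{e_t-e_{t_0}-\Delta_t}\le Ch^4\sqrt L,\qquad\Delta_t\Let\sum_i\sum_{t_0\le t'<t}\sigma_{t',i}\abs{f_{t',i}}c_{t',i}.
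\end{equation}
Let $\Theta$ be the sum of $\abs{\sigma_{t,i}f_{t,i}}$ over all inputs and over the whole frame. The definition of $\sigma_{t,i}$ gives
\begin{equation}
\label{e:cone}
\norm{\Delta_t}\le\Theta\le2mh^6\sqrt L,\qquad\ip p{\Delta_{t_0+\ell}}\ge\Theta/h.
\end{equation}

If the frame is usable, then $\Theta\ge h^6\sqrt L$. Indeed, otherwise $\abs{\sigma_{t,i}}=1$ whenever $\chi_{t,i}(p)>0$. Then $\abs{\sum_{t\in W'}\chi_{t,i}(p)\tilde\phi_tf_{t,i}}\le h\Theta<h^7\sqrt L$ for all $i$, $\phi$ and $W'$. By \eqref{e:calib} and the last sum in \ref{r:2}, the left side of \eqref{e:usable} is at most $(h^7+Ch^3)\sqrt L<R$, a contradiction.

Suppose that $\norm{e_{t_0}}\ge2mh^7\sqrt L$. Then $\Theta\le\norm{e_{t_0}}/h$, and \eqref{e:cone} yields
\[
\norm{e_{t_0}+\Delta_{t_0+\ell}}^2\le\norm{e_{t_0}}^2-2\norm{e_{t_0}}\frac\Theta h+\Theta^2\le\Bigl(\norm{e_{t_0}}-\frac\Theta{2h}\Bigr)^2.
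\]
By \eqref{e:disp}, the norm of the error grows by at most $Ch^4\sqrt L$ from the start of such a frame to its end. If the frame is usable it does not grow at all, since $h^5/2\ge Ch^4$ for $j\ge j_0$. Within any frame, whatever $e_{t_0}$ is, the error moves by at most $Ch^6\sqrt L$.

Let $\varepsilon$ be the fraction of unusable frames, so that there are $\varepsilon h^4$ of them. Since $e_s=0$, induction over the frames gives
\[
\max_{s\le t\le s+L}\norm{e_t}\le Ch^7\sqrt L+C\varepsilon h^8\sqrt L=CR(h^{-1}+\varepsilon).
\]
Put $M_a\Let L^{-a}\max_{s\le t\le s+L}\norm{\Pi_a(y_t-\bar y_t)}$. For $a\ge1$, the increment of $\Pi_a(y_t-\bar y_t)$ is $N\Pi_{a-1}(y_t-\bar y_t)+\Pi_ag_t$. Hence $M_a\le M_{a-1}+\max_t\norm{g_t}\le M_{a-1}+Cj^2$, and
\[
\norm{y_t-\bar y_t}_j\le CR(h^{-1}+\varepsilon)\qquad\text{for }s\le t\le s+L.
\]
With \eqref{e:plan} this gives $\norm{y_t}_j\le CR$, and (a) follows because $R_{j+1}\ge\sqrt2R_j$. For (b), recall that $\bar y_{s+L}=0$. Choose $\varepsilon_0$ and $j_0$ so that $C(h^{-1}+\varepsilon_0)\le2^{-n-9}$. Then $\norm{y_{s+L}}_{j-1}\le2^{-9}R_j\le R_{j-1}$.
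\end{proof}

Let $\mathcal B_j$ be the event that time $0$ lies in an unusable $j$-window.

\begin{lemma}
\label{l:tail}
Under $\pi^\star$ the following hold for every $x_0$.
\begin{enumerate}[label={\rm(\alph*)}, leftmargin=*]
\item If almost surely only finitely many $\mathcal B_j$ occur, then the state is bounded in probability.
\item If $\PP(\mathcal B_j)\le L^{-\theta+o(1)}$ for some $\theta>0$, then the $r$-th moment is bounded whenever $0<r(2n-1)<2\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that, for all sufficiently large $J>\lev(x_0)$,
\begin{equation}
\label{e:tail}
\sup_t\PP\bigl(\lev(x_t)\ge J+2K_0\bigr)\le C\,\PP\Bigl(\bigcup_{j\ge J}\mathcal B_j\Bigr)+C\exp(-cJ^2).
\end{equation}
Both assertions follow, since a state of level $j$ has $\norm{x^{(2)}}\le L^{n-1}R=L^{n-1/2+o(1)}$.

Fix $t\ge1$. Let $\mathcal N$ be the event that there are $j'\ge J$, $j\le j'$ and times $t-2^{j'+2}\le s<s'\le t$ such that an irregular epoch of level $j$ starts at $s$, $s'\le s+2^j$, and $\lev(x_{s'})=j'$.

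For a given $j'$, the cases with $j\ge j'/4$ have total probability at most $C\exp(-cj'^2)$, by Lemma \ref{l:regular}. If $j<j'/4$, then \eqref{e:growth} gives
\[
R_{j'-1}<\norm{y_{s'}}_{j'-1}\le\norm{y_{s'}}_j\le3R_j+3\cdot2^j\max_{s\le t'<s'}\norm{g_{t'}}.
\]
For large $J$ we have $3R_j\le R_{j'-1}/2$. So $\norm{g_{t'}}\ge c2^{j'/4}$ at one of the $2^{j'+2}$ times preceding $t$. This has probability at most $C2^{j'}\exp(-c2^{j'/4})$. Summing over $j'$ gives $\PP(\mathcal N)\le C\exp(-cJ^2)$.

Suppose now that $\lev(x_t)\ge J+2K_0$ and that $\mathcal N$ does not occur. The epoch containing $t-1$ has level at least $J+K_0$. Otherwise it would be irregular by Lemma \ref{l:epoch}(a), and $\mathcal N$ would occur with $s'=t$. The first epoch has level less than $J$. So among the epochs before the one containing $t-1$ there is a last one, of level $j$ say, whose successor has level $j'\ge j$.

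From that successor on, up to time $t-1$, the levels decrease strictly. Hence $j'\ge J+K_0$, and the epoch we selected lies in $[t-2^{j'+2},t)$. It is regular, since $\mathcal N$ does not occur. By Lemma \ref{l:epoch}, we have $j\ge j'-K_0\ge J$, and more than a fraction $\varepsilon_0$ of its frames are unusable.

Call a time \emph{marked} if it lies in an unusable window of some level at least $J$. We have shown that more than a fraction $\varepsilon_02^{-K_0-2}$ of the times in $[t-2^{j'+2},t)$ are marked. The indicators of the marked times form a stationary sequence with mean $\PP(\bigcup_{j\ge J}\mathcal B_j)$. The maximal ergodic inequality, applied backwards from $t$, now gives \eqref{e:tail}.
\end{proof}

The moment lower bounds come from the next lemma. It uses an $n$-th order finite difference to remove the influence of everything before time $t$.

\begin{lemma}
\label{l:lower}
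Given $r,c_1,C_1>0$, there are $\varepsilon_1,c>0$ with the following property. Let $T\ge1$ be an integer, and suppose that $x_{s+1}=Ax_s+\Delta_s+\eta_s$ for $t\le s<t+nT$. Suppose that $\norm{\Delta_s}\le\varepsilon_1T^{-1/2}$, and that the $\eta_s$ are martingale differences with $\EE[\eta_s\eta_s\transp]\succeq c_1I$ and $\EE[\norm{\eta_s}^4]\le C_1$. Then
\[
\sum_{a=0}^n\EE\bigl[\norm{x_{t+aT}}^r\bigr]\ge c\,T^{r(n-1/2)}.
\]
\end{lemma}

\begin{proof}
Choose $\lambda\in\T$ and a complex row vector $\xi$ with $\xi(A-\lambda I)^n=0\ne\xi(A-\lambda I)^{n-1}$. Then $c(1+s)^{n-1}\le\norm{\xi A^s}\le C(1+s)^{n-1}$ for $s\ge0$, and $\xi(A^T-\lambda^TI)^n=0$. Because of the last identity, the contribution of $x_t$ cancels in
\[
Z\Let\sum_{a=0}^n\binom na(-\lambda^T)^{n-a}\,\xi x_{t+aT}=\sum_{s=t}^{t+nT-1}\zeta_s(\Delta_s+\eta_s).
\]
The row vectors $\zeta_s$ are deterministic and satisfy $\norm{\zeta_s}\le CT^{n-1}$. For the last $T$ values of $s$ we have $\zeta_s=\xi A^{t+nT-1-s}$. So $\sum_s\zeta_s\eta_s$ has second moment at least $cT^{2n-1}$ and, by Burkholder's inequality, fourth moment at most $CT^{4n-2}$. By \ref{f:pz}, its modulus is at least $c'T^{n-1/2}$ with probability at least $c'$.

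On the other hand $\abs{\sum_s\zeta_s\Delta_s}\le C\varepsilon_1T^{n-1/2}$. For small $\varepsilon_1$ we obtain $\EE[\abs Z^r]\ge cT^{r(n-1/2)}$, and the claim follows.
\end{proof}

We record one more elementary fact. Let $\mathcal Q\subseteq\{1,\dots,m\}$ be such that the columns $(b_i)_{i\in\mathcal Q}$ form a stabilizable pair with $A$. Then the vectors $c_{t,i}$, with $i\in\mathcal Q$ and $t$ ranging over $d$ consecutive times, span $E_0$. Time shifts act on them orthogonally. Hence there is $c_0>0$ such that, for every unit vector $p\in E_0$ and every interval $W$ with $\abs W\ge d$,
\begin{equation}
\label{e:pe}
\max_{i\in\mathcal Q}\sum_{t\in W}\ip p{c_{t,i}}^2\ge2c_0\abs W.
\end{equation}

\subsection*{The three theorems}

\begin{proof}[Proof of Theorem \ref{t:main}]
Clearly (c) implies (a).

\emph{(b) implies (c).} Let $\mathfrak I$ be the shift-invariant $\sigma$-algebra of the channel. For an interval $W$ let $\Lambda(W)$ be the least eigenvalue of $\sum_{t\in W}\sum_i\hat\nu_{t,i}^2c_{t,i}c_{t,i}\transp$ on $E_0$. Applying $\Pi_0A_2^{-1}$ to \eqref{e:crit} shows that almost surely $\Lambda([0,M))>0$ for some $M$. Therefore
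\[
\lambda_*\Let\sup_{M\ge1}\frac1M\,\EE\bigl[\Lambda([0,M))\,\big|\,\mathfrak I\bigr]>0\quad\text{almost surely.}
\]
It is finite, being at most $\EE[\norm{\hat\nu_0}^2\mid\mathfrak I]$. Let $W_T$ denote either $[0,T)$ or $(-T,0]$. The least eigenvalue is superadditive, so $M\Lambda(W_T)$ is at least the sum of $\Lambda([s,s+M))$ over all blocks $[s,s+M)\subseteq W_T$. These terms form a stationary sequence, and Birkhoff's theorem gives $\liminf_T\Lambda(W_T)/T\ge\lambda_*$ almost surely.

By \ref{f:poly} and martingale convergence, there are polynomials $\varphi^{(a)}_{0,i}$ in finitely many of $\nu_{-1},\nu_{-2},\dots$ that converge to $\hat\nu_{0,i}$ in $L^2$ as $a\to\infty$. Let $\varphi^{(a)}_{t,i}$ be their time shifts, and write
\begin{equation}
\label{e:split}
\varphi^{(a)}_{t,i}\nu_{t,i}=\hat\nu_{t,i}^2+\bigl(\varphi^{(a)}_{t,i}-\hat\nu_{t,i}\bigr)\hat\nu_{t,i}+\varphi^{(a)}_{t,i}\bigl(\nu_{t,i}-\hat\nu_{t,i}\bigr).
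\end{equation}
The last terms are orthogonal in $t$ and bounded in $L^2$. By the strong law for orthogonal sequences, their averages over $W_T$ with the weights $c_{t,i}c_{t,i}\transp$ tend to zero almost surely, for every $a$. The averages of the moduli of the middle terms converge by Birkhoff's theorem, and the limits tend to zero in $L^1$ as $a\to\infty$. So for almost every path we can fix $a$ such that these limits add up, over $i$, to less than $\lambda_*/2$.

Finally, $\abs{\chi_{t,i}(p)-\ip p{c_{t,i}}^2}\le h^{-2}$, and the averages of $\abs{\varphi^{(a)}_{t,i}\nu_{t,i}}$ are almost surely bounded. Take $T=\ell/2$. By \eqref{e:split}, almost surely, for all large $j$ and all unit vectors $p\in E_0$,
\[
\sum_i\sum_{t\in W_T}\chi_{t,i}(p)\,\varphi^{(a)}_{t,i}\,\nu_{t,i}\ge\lambda_*T/3.
\]
The $\varphi^{(a)}_{t,i}$ are fixed linear combinations of monomials, all of which belong to $\Dict_j$ for large $j$. Since $R=o(T)$, one of these monomials satisfies \eqref{e:usable} on $W_T$. Every $j$-window containing $0$ contains one of the two intervals $W_T$. Thus only finitely many $\mathcal B_j$ occur, and Lemma \ref{l:tail}(a) applies.

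\emph{(a) implies (b).} Let $V_t^+$ be the space of all $\xi\in\R^{d_2}$ such that $\hat\nu_{s,i}\,\xi\transp A_2^{-s-1}b_i^{(2)}=0$ for all $i$ and all $s\ge t$. Define $V_t^-$ in the same way with $s<t$. Each of these two families is monotone in $t$, and its dimensions form a stationary sequence. Hence each is almost surely constant in $t$, and equals the space defined by all $s\in\Z$. In particular $V_0^+=V_0^-$ almost surely, and $V_0^-$ is $\GG_0$-measurable.

Suppose that (b) fails. Then the event $\mathcal E\Let\{V_0^-\ne\{0\}\}\in\GG_0$ has positive probability. On $\mathcal E$ choose a nonzero $\GG_0$-measurable $\xi\in V_0^-$. Fix an informed policy and a large time $t$, and let $\zeta$ be the unit row vector proportional to $\xi\transp A_2^{-t}$. On $\mathcal E$ the predicted part of the input does not affect $\zeta x_t^{(2)}$, so
\[
\zeta x_t^{(2)}=\zeta A_2^tx_0^{(2)}+\sum_{s=0}^{t-1}\zeta A_2^{t-1-s}\eta_s,\qquad\eta_s\Let B_2\bigl((\nu_s-\hat\nu_s)\odot u_s\bigr)+w_s^{(2)}.
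\]
Here $\EE[\eta_s\mid\GG_s]=0$, $\EE[\eta_s\eta_s\transp\mid\GG_s]\succeq cI$ and $\EE[\norm{\eta_s}^4]\le C$.

By \eqref{e:Jordan}, $Q(s)\Let\norm{\zeta A_2^s}^2=\norm{\zeta(I+N)^s}^2$ is a nonnegative polynomial of degree at most $2n-2$, with $Q(0)=1$. Put $\Sigma\Let\sum_{s=0}^{t-1}Q(s)$. All norms on polynomials of bounded degree are equivalent. Rescaling $[0,t]$ to $[0,1]$ and comparing Riemann sums with integrals therefore gives $\max_{0\le s<t}Q(s)\le C\Sigma/t$ for large $t$, uniformly in $\zeta$. In particular $\Sigma\ge ct$.

Let $Z\Let\Sigma^{-1/2}\sum_s\zeta A_2^{t-1-s}\eta_s$ on $\mathcal E$, and $Z\Let0$ elsewhere. On $\mathcal E$ we have $\EE[Z\mid\GG_0]=0$ and $\EE[Z^2\mid\GG_0]\ge c$. Burkholder's inequality gives
\[
\EE[Z^4]\le C\,\EE\Bigl[\Bigl(\frac1t\sum_{s=0}^{t-1}\norm{\eta_s}^2\Bigr)^2\Bigr]\le C.
\]
So $\EE[Z^4\mid\GG_0]\le2C/\PP(\mathcal E)$ on a part of $\mathcal E$ that has probability at least $\PP(\mathcal E)/2$. There we apply \ref{f:pz} conditionally on $\GG_0$. We obtain $\PP(\norm{x_t}\ge c\sqrt t)\ge c$ for all large $t$, so (a) fails.
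\end{proof}

\begin{proof}[Proof of Theorem \ref{t:mixing}]
(a) Almost surely, the span in \eqref{e:crit} is contained in the space reachable through the inputs in $\Pred$. Hence \eqref{e:crit} implies that $(A,B_\Pred)$ is stabilizable. Conversely, assume that this pair is stabilizable. We prove that $\PP(\mathcal B_j)\le L^{-\beta+o(1)}$. The moment bound then follows from Lemma \ref{l:tail}(b), and \eqref{e:crit} follows from Theorem \ref{t:main}.

By \ref{f:poly}, for each $i\in\Pred$ there is a monomial $\phi^i$ such that $Z_{t,i}\Let\phi_t^i\nu_{t,i}$ has mean $\mu_i\ne0$. Let $q_0$ bound the lags in these monomials. Call an interval $W'$ of length $T$ \emph{typical} if, for all $i\in\Pred$,
\[
\Bigl\|\sum_{t\in W'}(Z_{t,i}-\mu_i)c_{t,i}c_{t,i}\transp\Bigr\|\le c_0\abs{\mu_i}T,\qquad\sum_{t\in W'}\abs{Z_{t,i}}\le\bigl(1+\EE\abs{Z_{0,i}}\bigr)T.
\]
By \ref{f:dav} and Chebyshev's inequality, $W'$ is atypical with probability at most $CT^{-\beta'}$, where $\beta'\Let\min\{\beta,1\}/2$.

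Fix an integer $K\ge\beta/\beta'$, and let $T\Let\lfloor\ell/(4K)\rfloor$. If $W'$ is typical and $j$ is large, then by \eqref{e:pe} for every unit vector $p$ there is $i\in\Pred$ with
\[
\Bigl|\sum_{t\in W'}\chi_{t,i}(p)Z_{t,i}\Bigr|\ge\bigl(c_0\abs{\mu_i}-Ch^{-2}\bigr)T\ge R.
\]
So a $j$-window that contains a typical interval is usable.

Every $j$-window containing $0$ contains $K$ consecutive blocks of the form $[2aT,(2a+1)T)$, $a\in\Z$. The number of possible $K$-tuples is bounded in $j$. By the definition of $\alpha$, all blocks of a given tuple are atypical with probability at most $(CT^{-\beta'})^K+K\alpha(T-q_0)\le CT^{-\beta}$. This is the required bound.

(b) Let $(D_s)_{s\in\Z}$ be i.i.d.\ with values in $\Nz$ and $\PP(D_s>a)=\frac12(1+a)^{-\beta-1}$ for $a\in\Nz$. Put $\nu_t=0$ if $D_s>t-s$ for some $s\le t$, and $\nu_t=\mathbf 1_m$ otherwise. Then $\PP(\nu_0=\mathbf 1_m)=\prod_{a\ge0}\PP(D_0\le a)>0$, so $\Pred=\{1,\dots,m\}$.

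For $a\ge1$, the event that $D_s>a-s$ for some $s\le0$ has probability between $ca^{-\beta}$ and $Ca^{-\beta}$. Outside this event, $(\nu_t)_{t\ge a}$ agrees with a function of $(D_s)_{s\ge1}$. Hence $\alpha(a)\le Ca^{-\beta}$. On this event, $\nu_0=\dots=\nu_a=0$. So if $O_t$ denotes the number of consecutive zeros of $\nu$ starting at time $t$, then $\PP(O_0>a)\ge ca^{-\beta}$.

Let $M\ge2n$ and condition on $\nu$. Let $W$ be a maximal run of zeros within $[0,2M)$ with $\abs W\ge2n$, and put $T\Let\lfloor\abs W/(2n)\rfloor$. There are at least $\abs W/2$ times $t$ with $[t,t+nT]\subseteq W$. Lemma \ref{l:lower} applies to each of them, with $\Delta_s=0$ and $\eta_s=w_s$. Hence
\[
\sum_{t\in W}\EE\bigl[\norm{x_t}^r\,\big|\,\nu\bigr]\ge c\abs W^{1+r(n-1/2)}.
\]
A run that contains a time $t<M$ has length at least $\min\{O_t,M\}$. Summing over the runs and taking expectations, we get
\[
\sup_t\EE[\norm{x_t}^r]\ge c\,\EE\bigl[\min\{O_0,M\}^{r(n-1/2)};\ O_0\ge2n\bigr].
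\]
If $r(n-1/2)\ge\beta$, the right side tends to infinity with $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gauss}]
Write $\gamma_t=X_t+Y_t$, where $X$ and $Y$ are the independent Gaussian processes associated with the atomic and atomless parts of $F$. If $k<\infty$, then $Y$ is i.i.d., possibly zero, and $X_t=\sum_{a=1}^k\vartheta_a\omega_a^t$. Here the $\omega_a$ are the atoms, and $\vartheta$ is a nondegenerate centered Gaussian vector in a real subspace of $\mathbb C^k$ of dimension $k$.

(a) Here $k<\infty$. Fix an informed policy and condition on $\vartheta$. Put $\Delta_s\Let X_sBu_s$ and $\eta_s\Let Y_sBu_s+w_s$. The $\eta_s$ satisfy the hypotheses of Lemma \ref{l:lower} with constants independent of $\vartheta$, and $\norm{\Delta_s}\le C\norm\vartheta$. If $k=0$, the lemma applies for every $T$, and we are done.

If $k\ge1$, the lemma applies for every $t$ with $T=\lfloor c\norm\vartheta^{-2}\rfloor$, provided $0<\norm\vartheta\le\varepsilon$ for a small constant $\varepsilon$. Averaging over $t$ gives, for such $\vartheta$,
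\[
\liminf_{M\to\infty}\frac1M\sum_{t=0}^{M-1}\EE\bigl[\norm{x_t}^r\,\big|\,\vartheta\bigr]\ge c\norm\vartheta^{-r(2n-1)}.
\]
By Fatou's lemma, $\sup_t\EE[\norm{x_t}^r]\ge c\,\EE[\norm\vartheta^{-r(2n-1)};\ \norm\vartheta\le\varepsilon]$. This is infinite when $r(2n-1)\ge k$.

\emph{A reduction for (b) and (c).} Fix an $L^{-2}$-net of the unit sphere of $E_0$ with at most $CL^{2d}$ points. Outside an event of probability at most $C\exp(-cj^2)$,
\begin{equation}
\label{e:gbound}
\abs{\gamma_t}\le j^2\qquad\text{for }\abs t\le2L.
\end{equation}
Suppose that \eqref{e:gbound} holds and that $\mathcal B_j$ occurs. Replacing $p$ by a nearest net point, or a point $\omega\in\T$ by a nearest $L^2$-th root of unity, changes the sums below by at most $Cj^4$. So for large $j$ there are a $j$-window $W\ni0$ and a net point $p$ such that, for every $i$, the weights $\chi_t=\chi_{t,i}(p)$ satisfy
\begin{equation}
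\label{e:flat}
\sup_{\omega\in\T}\Bigl|\sum_{t\in W}\chi_t\gamma_t\omega^t\Bigr|\le2R,\qquad\max_{1\le s\le q}\Bigl|\sum_{t\in W}\chi_t\gamma_t\gamma_{t-s}\Bigr|\le2R.
\end{equation}
There are at most $CL^{2d+1}$ pairs $(W,p)$.

(b) Let $p$ and $\vartheta$ be nonzero. By \eqref{e:pe}, for some $i$ the sequence $\ip p{c_{t,i}}$ is a nontrivial combination of the sequences $\lambda^{-t}$, where $\lambda$ ranges over the distinct eigenvalues of $A_2$. By nonresonance, the numbers $\lambda^M$ are distinct for each $M\ge1$. A Vandermonde determinant then shows that the sequence cannot vanish on an infinite arithmetic progression. By \ref{f:sml} it has finitely many zeros in $\Nz$.

Since $X_t\ne0$ for infinitely many $t\ge0$, the product $\ip p{c_{t,i}}X_t$ is a nonzero trigonometric sum. Therefore the time average of $\sum_i\ip p{c_{t,i}}^2X_t^2$ is positive. It is a continuous function of $(p,\vartheta)$. On the unit spheres it differs from the average over any $j$-window by $O(1/\ell)$, because the frequencies belong to a fixed finite set. By compactness and homogeneity, for large $j$,
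\[
\sum_i\sum_{t\in W}\chi_{t,i}(p)X_t^2\ge c\ell\norm\vartheta^2
\]
for all $j$-windows $W$, unit vectors $p$ and amplitudes $\vartheta$.

Since $Y$ is i.i.d.\ Gaussian, outside an event of probability at most $C\exp(-cj^2)$ we have $\abs{\sum_{t\in W}\chi_{t,i}(p)Y_t\omega_a^t}\le R$ for all the pairs $(W,p)$ above and all $i$ and $a$. In that case \eqref{e:flat} implies
\[
c\ell\norm\vartheta^2\le\sum_i\sum_{a=1}^k\vartheta_a\sum_{t\in W}\chi_{t,i}(p)(\gamma_t-Y_t)\omega_a^t\le CR\norm\vartheta.
\]
Hence $\PP(\mathcal B_j)\le\PP(\norm\vartheta\le CR/\ell)+C\exp(-cj^2)\le L^{-k/2+o(1)}$, and Lemma \ref{l:tail}(b) applies.

(c) By \eqref{e:pe}, for large $j$ and each pair $(W,p)$ there is an $i$ whose weights satisfy $\sum_{t\in W}\chi_t\ge c_0\ell$. Fix an integer $K\ge1$. We show that, for large $j$ and any deterministic weights $\chi_t\in[0,1]$ with $\sum_{t\in W}\chi_t\ge c_0\ell$,
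\begin{equation}
\label{e:goal}
\PP\bigl(\text{\eqref{e:gbound} and \eqref{e:flat} hold}\bigr)\le C_KL^{-K/5}.
\end{equation}
As $K$ is arbitrary, a union bound and Lemma \ref{l:tail}(b) then finish the proof.

Let $G\Let(\sqrt{\chi_t}\,\gamma_t)_{t\in W}$, and let $\Gamma=\Gamma_X+\Gamma_Y$ be its covariance matrix, split according to $\gamma=X+Y$. Let $P$ be the orthogonal projection onto the span of the eigenvectors of $\Gamma$ with eigenvalue at least $L^{3/4}$.

Let $\zeta$ be such a unit eigenvector, with eigenvalue $\Lambda$, and put $\hat\zeta(\omega)\Let\sum_t\sqrt{\chi_t}\,\zeta_t\omega^{-t}$. Then $\int\abs{\hat\zeta}^2dF=\Lambda$, and
\[
\Lambda\ip\zeta G=\ip{\Gamma\zeta}G=\int_\T\hat\zeta(\omega)\sum_{t\in W}\chi_t\gamma_t\omega^t\,F(d\omega).
\]
By the Cauchy--Schwarz inequality, \eqref{e:flat} therefore implies
\begin{equation}
\label{e:mode}
\abs{\ip\zeta G}\le CR\Lambda^{-1/2}.
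\end{equation}

\emph{Case 1: $P$ has rank at least $K$.} For $K$ orthonormal eigenvectors as above, the variables $\Lambda^{-1/2}\ip\zeta G$ are independent and standard Gaussian. By \eqref{e:mode}, each must have modulus at most $CRL^{-3/4}\le L^{-1/5}$. This gives \eqref{e:goal}.

If $F$ has infinitely many atoms, we are always in Case 1 for large $j$. To see this, take $M\ge4K/c_0$ atoms $\omega_a$, each of mass at least $\mu>0$, and let $V\Let(\sqrt{\chi_t}\,\omega_a^t)_{t\in W,\,a\le M}$. Then $\Gamma\succeq\mu VV^*$. The Gram matrix of the unweighted tones is $\ell I+O(1)$, so $V^*V\preceq2\ell I$. Also $\tr(V^*V)\ge c_0M\ell$. Hence at least $c_0M/4\ge K$ eigenvalues of $V^*V$ are at least $c_0\ell/2$. Finally, $\mu c_0\ell/2\ge L^{3/4}$ for large $j$.

\emph{Case 2: $P$ has rank less than $K$, and $F$ has finitely many atoms.} Since $k=\infty$, the process $Y$ is not white. So there is a fixed lag $s\ge1$ with $\varrho\Let\EE[Y_0Y_s]\ne0$, and $s\le q$ for large $j$. Put
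\[
G'\Let(\sqrt{\chi_t}\,\gamma_{t-s})_{t\in W},\qquad Z\Let\ip{(I-P)G}{G'}.
\]
Under \eqref{e:gbound} and \eqref{e:flat}, the bound \eqref{e:mode} gives
\begin{equation}
\label{e:Zsmall}
\abs Z\le2R+\norm{PG}\,\norm{G'}\le2R+C\sqrt K\,RL^{-3/8}j^2\sqrt L=o(\ell).
\end{equation}

We compare this with the mean of $Z$. Split $G=G_X+G_Y$ and $G'=G_X'+G_Y'$. By independence,
\[
\EE Z=\varrho\sum_{t\in W}\chi_t+\EE\ip{(I-P)G_X}{G_X'}-\EE\ip{PG_Y}{G_Y'}.
\]
The covariance matrix of $(I-P)G_X$ has bounded rank and norm at most $L^{3/4}$, so $\EE[\norm{(I-P)G_X}^2]=o(\ell)$. By \ref{f:wiener},
\[
\EE[\norm{PG_Y}^2]\le K\norm{\Gamma_Y}\le K\sum_{\abs t<\ell}\abs{\EE[Y_0Y_t]}=o(\ell).
\]
The second moments of $\norm{G_X'}$ and $\norm{G_Y'}$ are at most $C\ell$. By the Cauchy--Schwarz inequality, $\abs{\EE Z}\ge c_0\abs\varrho\ell-o(\ell)$, uniformly in the weights.

Centered jointly Gaussian vectors $U$ and $U'$ satisfy $\var\ip U{U'}\le2\norm{\EE[UU\transp]}\,\EE[\norm{U'}^2]$. Hence $\var(Z)\le CL^{7/4}$. By \ref{f:hyp} and Markov's inequality, \eqref{e:Zsmall} has probability at most $C_K(L^{7/4}/\ell^2)^K\le C_KL^{-K/5}$ for large $j$. This proves \eqref{e:goal}, and with it the theorem.
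\end{proof}

\begin{thebibliography}{99}

\bibitem[{\AA}str\"om and Helmersson(1986)]{Astrom}
K.~J. {\AA}str\"om and A.~Helmersson. Dual control of an integrator with unknown gain. \emph{Computers \& Mathematics with Applications}, 12A:653--662, 1986.

\bibitem[Chatterjee et~al.(2010)]{CAHLS}
D.~Chatterjee, S.~Amin, P.~Hokayem, J.~Lygeros, and S.~S. Sastry. Mean-square boundedness of stochastic networked control systems with bounded control inputs. arXiv:1004.0793, 2010.

\bibitem[Chatterjee et~al.(2012)]{CRHL}
D.~Chatterjee, F.~Ramponi, P.~Hokayem, and J.~Lygeros. On mean square boundedness of stochastic linear systems with bounded controls. \emph{Systems \& Control Letters}, 61:375--380, 2012.

\bibitem[Doukhan(1994)]{Doukhan}
P.~Doukhan. \emph{Mixing: Properties and Examples}. Springer, 1994.

\bibitem[Dunkl and Xu(2014)]{DunklXu}
C.~F. Dunkl and Y.~Xu. \emph{Orthogonal Polynomials of Several Variables}. Cambridge University Press, 2nd edition, 2014.

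\bibitem[Elia(2005)]{Elia}
N.~Elia. Remote stabilization over fading channels. \emph{Systems \& Control Letters}, 54:237--249, 2005.

\bibitem[Everest et~al.(2003)]{Everest}
G.~Everest, A.~van~der Poorten, I.~Shparlinski, and T.~Ward. \emph{Recurrence Sequences}. American Mathematical Society, 2003.

\bibitem[Foster and Vohra(1998)]{FosterVohra}
D.~P. Foster and R.~V. Vohra. Asymptotic calibration. \emph{Biometrika}, 85:379--390, 1998.

\bibitem[Ganguly and Chatterjee(2022)]{Ganguly}
A.~Ganguly and D.~Chatterjee. Moment stability of stochastic processes with applications to control systems. arXiv:2206.00200, 2022.

\bibitem[Hokayem et~al.(2012)]{Hokayem}
P.~Hokayem, D.~Chatterjee, F.~A. Ramponi, and J.~Lygeros. Stable networked control systems with bounded control authority. \emph{IEEE Transactions on Automatic Control}, 57:3153--3157, 2012.

\bibitem[Janson(1997)]{Janson}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

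\bibitem[Katznelson(2004)]{Katznelson}
Y.~Katznelson. \emph{An Introduction to Harmonic Analysis}. Cambridge University Press, 3rd edition, 2004.

\bibitem[Kostina et~al.(2018)]{Kostina}
V.~Kostina, Y.~Peres, G.~Ranade, and M.~Sellke. Exact minimum number of bits to stabilize a linear system. arXiv:1807.07686, 2018.

\bibitem[Mishra et~al.(2016)]{Mishra}
P.~K. Mishra, D.~Chatterjee, and D.~E. Quevedo. Stabilizing stochastic predictive control under Bernoulli dropouts. arXiv:1603.06234, 2016.

\bibitem[Nussbaum(1983)]{Nussbaum}
R.~D. Nussbaum. Some remarks on a conjecture in parameter adaptive control. \emph{Systems \& Control Letters}, 3:243--246, 1983.

\bibitem[Park and Sahai(2011)]{ParkSahai}
S.~Y. Park and A.~Sahai. Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling. In \emph{American Control Conference}, 2011.

\bibitem[Ramponi et~al.(2010)]{Ramponi}
F.~Ramponi, D.~Chatterjee, A.~Milias-Argeitis, P.~Hokayem, and J.~Lygeros. Attaining mean square boundedness of a marginally stable stochastic linear system with a bounded control input. \emph{IEEE Transactions on Automatic Control}, 55:2414--2418, 2010.

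\bibitem[Ranade and Sahai(2017)]{RanadeSahai}
G.~Ranade and A.~Sahai. Control capacity. arXiv:1701.04187, 2017.

\bibitem[Schenato et~al.(2007)]{Schenato}
L.~Schenato, B.~Sinopoli, M.~Franceschetti, K.~Poolla, and S.~S. Sastry. Foundations of control and estimation over lossy networks. \emph{Proceedings of the IEEE}, 95:163--187, 2007.

\bibitem[Siriya et~al.(2022)]{Siriya1}
S.~Siriya, J.~Zhu, D.~Ne\v{s}i\'c, and Y.~Pu. Learning-based adaptive control for stochastic linear systems with input constraints. arXiv:2209.07040, 2022.

\bibitem[Siriya et~al.(2023)]{Siriya2}
S.~Siriya, J.~Zhu, D.~Ne\v{s}i\'c, and Y.~Pu. Stability bounds for learning-based adaptive control of discrete-time multi-dimensional stochastic linear systems with input constraints. arXiv:2304.00569, 2023.

\bibitem[Vovk et~al.(2005)]{Vovk}
V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. In \emph{Tenth International Workshop on Artificial Intelligence and Statistics}, 2005.

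\bibitem[Xue and Guo(2001)]{XueGuo}
F.~Xue and L.~Guo. Necessary and sufficient conditions for adaptive stabilizability of jump linear systems. \emph{Communications in Information and Systems}, 1:205--224, 2001.

\bibitem[Yang et~al.(1997)]{YSS}
Y.~Yang, E.~D. Sontag, and H.~J. Sussmann. Global stabilization of linear discrete-time systems with bounded feedback. \emph{Systems \& Control Letters}, 30:273--281, 1997.

\bibitem[Y\"uksel and Meyn(2013)]{YukselMeyn}
S.~Y\"uksel and S.~P. Meyn. Random-time, state-dependent stochastic drift for Markov chains and application to stochastic stabilization over erasure channels. \emph{IEEE Transactions on Automatic Control}, 58:47--59, 2013.

\end{thebibliography}

\end{document}
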